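\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\we}{\widetilde}
\newcommand{\cA}{\mathcal A_h}
\newcommand{\cB}{\mathcal B_h}
\newcommand{\cR}{\mathcal R_h}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J_a}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf Coefficient-independent coarse spaces for a two-level weak Galerkin algorithm with high degree and elementwise coefficient jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-level algorithm of Li and Xie for the weak Galerkin methods based on Raviart-Thomas and Brezzi-Douglas-Marini elements of degree $k$, equipped here with a vertex-patch Gauss-Seidel smoother and new coarse spaces. The mesh is simplicial and shape regular, in any dimension $d\ge2$. The diffusion tensor has bounded contrast and anisotropy within each element, but may jump arbitrarily between elements. For every $n\ge1$ we construct a coarse space that has $O(n)$ unknowns per element and does not depend on the coefficient. With an exact coarse solve the convergence rate is at most $1-1/K$, where $K\le C(1+\log(k+1))^{1/(2n-1)}$ and $C$ is independent of $n$, $k$, the mesh size and the jumps. Hence $O(\log\log k)$ unknowns per element give uniform convergence. On meshes such as triangulated Cartesian grids, and for a bounded number of smoothing sweeps, we prove that no coefficient-independent space improves the order $1/n$ of the exponent or the order $\log\log k$ of the dimension. Neither elliptic regularity nor quasi-uniformity is assumed.
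\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. Given $f\in L^2(\Omega)$ and a bounded, symmetric, uniformly positive definite tensor $\bm a$, we are concerned with the problem
\begin{equation}\label{problem}
-\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}

The weak Galerkin (WG) method of Wang and Ye \cite{WY} approximates $u$ by independent polynomials on the elements and on the faces. The gradient is replaced by a weak gradient in a local Raviart-Thomas (RT) or Brezzi-Douglas-Marini (BDM) space of degree $k$.

Li and Xie \cite{LX} analyzed a two-level algorithm for this method, with continuous piecewise linear functions as the coarse space. On quasi-uniform meshes, and without elliptic regularity, they obtained the rate $1-1/K$ with
\begin{equation}\label{old}
K\le C\Big(1+C_R+\frac1{1-\rho}\Big),
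\end{equation}
where $C_R$ measures the smoother and $\rho$ is the rate of the coarse solver. A related auxiliary space preconditioner is due to Chen, Wang, Wang and Ye \cite{CWWY}. The theory was extended to other hybrid methods and to shape-regular meshes in \cite{LX2,LXZ}. Badia and Manyer \cite{BM} recently treated hybrid high-order methods on agglomerated meshes, under full regularity. In these results the constants may depend on $k$ and on the contrast of $\bm a$.

Each of these two dependences has its own literature. Vertex-patch smoothers remove the dependence on $k$ for conforming elements \cite{Pav,SMPZ} and for mixed elements \cite{MPVY}, and polylogarithmic bounds for hybrid discontinuous Galerkin methods are given in \cite{SL}. Piecewise linear coarse spaces cope with quasi-monotone jumps \cite{DSW}. General jumps are handled at lowest order by nonstandard coarse spaces \cite{DSW,Sar}, or by spaces computed from the coefficient \cite{EGLW,SVZ}. The closest results we know that treat both parameters together are those of Li and Zheng \cite{LZ,LZ2}. They concern conforming and penalty discretizations, with local comparability, chain or quasi-monotonicity conditions on the coefficient.

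The coarse space of \cite{LX} is fixed before the coefficient is known, so that one prolongation serves all coefficients. This paper determines how large such a space must be if \eqref{old} is to hold uniformly in the degree and in the jumps. We assume that the mesh is shape regular, with $N$ simplices, and that the eigenvalues of $\bm a$ vary by at most a factor $\Lambda$ within each element. Jumps between neighbouring elements are bounded by $\eta\in[1,\infty]$, where $\eta=\infty$ means no restriction. Put
\begin{equation}\label{L}
L:=1+\log(k+1),\qquad L_\eta:=\min\{L,\sqrt\eta\}.
\end{equation}
With constants that depend only on $d$, $\Lambda$ and the shape regularity, we prove the following for vertex-patch smoothers.
\begin{itemize}
\item For each $n\ge1$ there is an explicit space $Z_n$, independent of $\bm a$ and of dimension $O(nN)$, for which
\[
K\le C\,L_\eta^{1/(2n-1)}\Big(1+C_R+\frac1{1-\rho}\Big)
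\]
(Theorem \ref{main}). Block Gauss-Seidel has $C_R\le(d+1)^2$. For $n$ of order $1+\log L$ this is \eqref{old}, uniformly in the mesh size, the degree and all jumps.
\item Let the mesh be, for example, a triangulated Cartesian grid, and let the number of sweeps be fixed. Then every coefficient-independent coarse space of dimension at most $nN$ has a worst-case constant $K\ge cL_\eta^{c/n}$ (Theorem \ref{lower}). For $\eta=\infty$ and $k\to\infty$, uniform convergence therefore requires a dimension of order $N\log\log k$.
\item If the coarse space may depend on $\bm a$, an explicit subspace of $Z_n$ with one unknown per element suffices. Its stiffness matrix is uniformly equivalent to a weighted graph Laplacian (Corollary \ref{uniform}).
\end{itemize}
These are statements about convergence rates. The patch problems have $O((k+1)^d)$ unknowns, and we do not claim an arithmetic cost that is optimal in $k$.

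The proofs rest on a formula, valid up to constants, for the least WG energy of a function with given element means. Two elements of conductivity $1$ that touch at a corner, in a planar medium of conductivity $\epsilon\le1$, turn out to be coupled with strength $\min\{\sqrt\epsilon,L\epsilon\}$. The value $\sqrt\epsilon$ is Keller's corner conductance for the continuous problem \cite{Kel}, and our coarse functions imitate Kellogg's singular solutions \cite{Kellogg}. Network models of high-contrast media appear in \cite{BK}, and coarse spaces defined through local averages in \cite{SVZ}. Our lower bound is modelled on the logarithmic integration that Newman \cite{New} used for rational approximation of $|x|$.

Section \ref{s2} recalls the WG methods. Section \ref{s3} establishes the energy estimates. Section \ref{s4} defines the algorithm and proves its convergence, and Section \ref{s5} gives the lower bound. Three lemmas on a single simplex are proved in the appendices.

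\section{Weak Galerkin finite element method}\label{s2}
\subsection{Preliminaries and notation}
We write $(\cdot,\cdot)_T$ and $\langle\cdot,\cdot\rangle_{\partial T}$ for $L^2$ inner products, and $\norm{\cdot}_G$ for the $L^2$ norm on a set $G$. The polynomials of degree at most $j$ form $P_j$, with $P_{-1}=\{0\}$, and $RT_j:=[P_j]^d+\bm xP_j$.

Let $\mathcal T_h$ be a conforming, shape-regular triangulation of $\Omega$ by $N$ closed simplices $T$ of diameter $h_T$. The mean of $v$ on $T$ is $\bar v_T$, and $\bar v:=(\bar v_T)_T\in\mathbb R^N$. Every vertex $z$, including those on $\partial\Omega$, has a hat function $\phi_z$. A \emph{ridge} is a subsimplex of dimension $d-2$: a vertex if $d=2$, an edge if $d=3$. It is \emph{interior} if it lies in no boundary face. The elements containing a ridge $e$ are bounded in number and have comparable diameters. We call the largest of these diameters $h_e$.

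\begin{assumption}\label{a1}
There are $\Lambda\ge1$, $\eta\in[1,\infty]$ and numbers $\alpha_T>0$ such that
\[
\alpha_T|\bm\xi|^2\le\bm a(\bm x)\bm\xi\cdot\bm\xi\le\Lambda\alpha_T|\bm\xi|^2
\quad\text{for a.e. }\bm x\in T\text{ and all }\bm\xi\in\mathbb R^d,
\]
and $\alpha_T\le\eta\,\alpha_{T'}$ whenever $T$ and $T'$ share a ridge.
\end{assumption}

This assumption is in force throughout. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$, $\Lambda$ and the shape regularity, and $x\sim y$ if $x\lesssim y\lesssim x$.

\subsection{Weak Galerkin formulations}
The two families considered in \cite{WY,LX} are as follows.
\begin{description}
\item[Type 1.] $k\ge0$, $r:=k$ and $\bm W(T):=RT_k(T)$.
\item[Type 2.] $k\ge1$, $r:=k-1$ and $\bm W(T):=[P_k(T)]^d$.
\end{description}
In both cases $\bm W(T)$ contains $RT_r(T)$ and $[P_k(T)]^d$. Let $X(T)$ consist of the pairs $\bm v=(v,\mu)$ with $v\in P_r(T)$ and $\mu|_F\in P_k(F)$ on each face $F$ of $T$. The global space $X_h$ consists of the pairs that belong to $X(T)$ on every element, with $\mu$ single valued on interior faces and zero on $\partial\Omega$.

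The weak gradient $\nabla_w\bm v\in\bm W(T)$ of $\bm v\in L^2(T)\times L^2(\partial T)$ is determined by
\begin{equation}\label{wg}
(\nabla_w\bm v,\bm q)_T=-(v,\dv\bm q)_T+\langle\mu,\bm q\cdot\bm n\rangle_{\partial T}\qquad\forall\bm q\in\bm W(T).
\end{equation}
The WG solution $\bm u_h\in X_h$ of \eqref{problem} satisfies
\begin{equation}\label{scheme}
a_h(\bm u_h,\bm v):=\sum_T(\bm a\nabla_w\bm u_h,\nabla_w\bm v)_T=\int_\Omega fv\qquad\forall\bm v=(v,\mu)\in X_h .
\end{equation}
The form $a_h$ is an inner product on $X_h$. We set
\[
|\bm v|_T:=\norm{\nabla_w\bm v}_T,\qquad
\norm{\bm v}_a^2:=a_h(\bm v,\bm v)\sim\sum_T\alpha_T|\bm v|_T^2 .
\]

Let $Q$ be the componentwise $L^2$ projection onto $X(T)$, and write $Qw:=Q(w,w|_{\partial T})$ for a function $w$ with a trace. The fields in $\bm W(T)$ have divergence in $P_r(T)$ and normal traces in $P_k(F)$, so $\nabla_wQ=\nabla_w$. In particular,
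\begin{equation}\label{commute}
(\nabla_wQw,\bm q)_T=\int_T\nabla w\cdot\bm q\qquad\forall w\in W^{1,1}(T)\cap L^\infty(T),\ \bm q\in\bm W(T).
\end{equation}

\section{Energy estimates for WG methods}\label{s3}
\subsection{Estimates on one element}
Our first lemma contains a Poincar\'e inequality and a product rule, both uniform in $k$.

\begin{lem}\label{l1}
Let $\bm v=(v,\mu)\in X(T)$ and let $z$ be a vertex of $T$. Then
\begin{align}
\norm{v-\bar v_T}_T&\lesssim h_T|\bm v|_T,\label{poin}\\
|Q(\phi_zv,\phi_z\mu)|_T&\lesssim|\bm v|_T+h_T^{-1}\norm v_T,\label{prod}\\
h_T^{d-2}\,\bar v_T^2&\lesssim|\bm v|_T^2\quad\text{if $\mu=0$ on the face opposite to $z$}.\label{fried}
\end{align}
\end{lem}
\begin{proof} This is proved in Appendix \ref{A}. \end{proof}

For a ridge $e$, a face $F\supset e$ and an integer $\nu\ge1$, define
\[
\tau_e:=\sum_{z\in e}\phi_z,\quad s_e:=1-\tau_e,\quad
\psi_\nu:=\sum_{j=0}^{\nu-1}\tau_e^j,\quad
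m^\nu_{e,F}(\mu):=\frac{\int_F\psi_\nu\mu}{\int_F\psi_\nu},\quad
\ell_\nu:=\sum_{j=1}^\nu\frac1j .
\]
The weighted mean $m^\nu_{e,F}(\mu)$ has the same value on both sides of $F$.

\begin{lem}\label{l2}
Let $F_1,F_2$ be the two faces of $T$ that contain the ridge $e$, and let $1\le\nu\le r+1$. For $\bm v=(v,\mu)\in X(T)$ and $i=1,2$,
\begin{align}
h_T^{d-2}\,|m^\nu_{e,F_1}(\mu)-m^\nu_{e,F_2}(\mu)|^2&\lesssim\ell_\nu^{-1}|\bm v|_T^2,\label{ang}\\
h_T^{d-2}\,|m^\nu_{e,F_i}(\mu)-\bar v_T|^2&\lesssim\ell_\nu|\bm v|_T^2 .\label{rad}
\end{align}
\end{lem}
\begin{proof} This is proved in Appendix \ref{B}. \end{proof}

We also need a partition of unity attached to the ridges, and an angular one around each ridge. If $z_F$ is the vertex of $F\supset e$ that is not in $e$, set
\[
\chi_e:=\frac{\prod_{z\in e}\phi_z}{\sum_{e'}\prod_{z\in e'}\phi_z},\qquad
\Theta_{e,F}:=\frac{\phi_{z_F}}{s_e},
\]
where $e'$ runs over all ridges. These functions take values in $[0,1]$ and are continuous away from the ridges. The function $\chi_e$ vanishes on all elements and faces that do not contain $e$, and $\sum_e\chi_e=1$. On the elements containing $e$ we have $\sum_{F\supset e}\Theta_{e,F}=1$. The product $\chi_e\Theta_{e,F}$ vanishes on every face except $F$.

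\begin{lem}\label{l3}
Let $T,e,F_1,F_2$ be as in Lemma \ref{l2}. For $\theta,\theta_1,\theta_2\in\{0,1\}$ and $\gamma\in[0,1]$ put
\[
w:=\chi_e\big(s_e^\gamma(\theta_1\Theta_{e,F_1}+\theta_2\Theta_{e,F_2})-\theta\big),\qquad
\mathcal E_T(w):=|Qw|_T^2+h_T^{-2}\norm w_T^2 .
\]
Then
\begin{itemize}
\item[(i)] $\mathcal E_T(w)\lesssim h_T^{d-2}/\gamma$ if $\gamma>0$, and $\mathcal E_T(w)\lesssim h_T^{d-2}L$ if $\gamma=0$;
\item[(ii)] $\mathcal E_T(w)\lesssim h_T^{d-2}\,\theta\gamma$ if $\theta_1=\theta_2=\theta$.
\end{itemize}
\end{lem}
\begin{proof} This is proved in Appendix \ref{C}. \end{proof}

\subsection{The energy of the element means}
To each ridge $e$ we attach a connected graph $G_e$. Its nodes are the elements containing $e$, and its edges are the faces containing $e$. If $e$ is not interior, we add one \emph{exterior node}, with $\alpha=\infty$, at which the boundary faces end. Vectors $c\in\mathbb R^N$ are extended by zero to that node.

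For distinct nodes $S,S'$ of $G_e$ let
\[
\alpha_{SS'}:=\min\{\alpha_S,\alpha_{S'}\},\qquad
\beta^e_{SS'}:=\max_{\pi}\,\min_{S''\in\pi}\alpha_{S''}\le\alpha_{SS'},
\]
where $\pi$ runs over the paths in $G_e$ from $S$ to $S'$, endpoints included. Define
\begin{equation}\label{g}
\begin{split}
w^e_{SS'}&:=\min\Big\{\sqrt{\alpha_{SS'}\beta^e_{SS'}},\ L\beta^e_{SS'}\Big\},\\
g(c)&:=\sum_eh_e^{d-2}\sum_{\{S,S'\}\subset G_e}w^e_{SS'}(c_S-c_{S'})^2 .
\end{split}
\end{equation}

\begin{thm}\label{t1}
Every $\bm v=(v,\mu)\in X_h$ satisfies $g(\bar v)\lesssim\norm{\bm v}_a^2$.
\end{thm}
\begin{proof}
Fix $e,S,S'$ and a simple path $\pi$ that attains $\beta:=\beta^e_{SS'}$. Put $\ell:=\min\{\sqrt{\alpha_{SS'}/\beta},L\}\in[1,L]$, so that $w^e_{SS'}=\beta\ell$. Since $\ell_1=1$, $\ell_{r+1}\sim L$ and $\ell_{\nu+1}\le2\ell_\nu$, there is $\nu\le r+1$ with $\ell_\nu\sim\ell$.

Telescope $\bar v_S-\bar v_{S'}$ through the means $m^\nu_{e,F}(\mu)$ on the faces crossed by $\pi$. We apply \eqref{rad} at the two ends and \eqref{ang} at the other nodes. The exterior node contributes nothing, because $\mu=0$ on $\partial\Omega$. With that node omitted on the right, we get
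\[
h_e^{d-2}(\bar v_S-\bar v_{S'})^2\lesssim\ell\big(|\bm v|_S^2+|\bm v|_{S'}^2\big)+\ell^{-1}\sum_{T\in\pi}|\bm v|_T^2 .
\]
Multiply by $\beta\ell$. As $\beta\ell^2\le\alpha_{SS'}$ and $\beta\le\alpha_T$ on $\pi$, the right side becomes $\lesssim\sum_{T\supset e}\alpha_T|\bm v|_T^2$. Summation over pairs and ridges completes the proof.
\end{proof}

We now define the coarse spaces. For an integer $n\ge1$ let
\begin{equation}\label{gam}
\kappa_n:=L_\eta^{1/(2n-1)},\qquad\gamma_j:=\kappa_n^{1-2j}\quad(1\le j\le n),
\end{equation}
except that $\gamma_n:=0$ if $\sqrt\eta>L$. Let $b_T$ be the multiple of $\prod_{z\in T}\phi_z$ with mean one on $T$. The space $Z_n\subset X_h$ is spanned by
\begin{equation}\label{Zn}
\begin{array}{ll}
Qb_T,&T\in\mathcal T_h,\\[2pt]
Q\chi_e,&e\text{ an interior ridge},\\[2pt]
Q(\chi_e\Theta_{e,F}s_e^{\gamma_j}),\quad&F\text{ an interior face},\ e\subset F\text{ a ridge},\ 1\le j\le n.
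\end{array}
\end{equation}
It depends only on $X_h$, $n$ and $\eta$, and
\[
\dim Z_n\le\big(1+\tfrac12(n+1)d(d+1)\big)N .
\]

\begin{rem}
For $d=2$ we have $\chi_z=\phi_z$, so the second family spans the coarse space of \cite{LX}. The third consists of the projections of $\phi_z\phi_{z'}(1-\phi_z)^{\gamma_j-1}$ for the interior edges $[z,z']$.
\end{rem}

\begin{thm}\label{t2}
For each $n\ge1$ there is a linear map $\cJ:\mathbb R^N\to Z_n$, depending on the numbers $\alpha_T$, such that $\cJ c$ has element means $c$ and
\[
\norm{\cJ c}_a^2\lesssim\kappa_n\,g(c)\qquad\forall c\in\mathbb R^N.
\]
\end{thm}
\begin{proof}
In Steps 1--3 the ridge $e$ is fixed and mostly dropped from the notation.

\emph{Step 1: an expansion of $c$ on $G_e$.}
List the nodes as $S_0,S_1,\dots$ with $\alpha_i:=\alpha_{S_i}$ nonincreasing. The exterior node, if present, is $S_0$. For $i\ge1$ let $\beta_i:=\max_{j<i}\beta_{S_iS_j}$, attained at $j=p(i)$, and set
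\[
A_i:=\{S_i\}\cup\{S\ne S_i:\beta_{S_iS}>\beta_i\},\qquad
w_i:=w_{S_iS_{p(i)}}=\min\{\sqrt{\alpha_i\beta_i},L\beta_i\}.
\]
These sets have two properties.
\begin{itemize}
\item[(a)] $A_i$ contains no $S_j$ with $j<i$. In particular $\alpha_S\le\alpha_i$ on $A_i$.
\item[(b)] If a face joins $S\in A_i$ to $S'\notin A_i$, then $\alpha_{SS'}\le\beta_i$.
\end{itemize}
Property (a) follows from the definition of $\beta_i$. If (b) failed, a path from $S_i$ to $S$ on which $\alpha>\beta_i$ could be continued to $S'$, giving $S'\in A_i$.

By (a) there are unique numbers $\delta_i$, linear in $c$, such that
\begin{equation}\label{expand}
c_S=c_{S_0}+\sum_{i\ge1}\delta_i1_{A_i}(S)\qquad\forall S\in G_e ,
\end{equation}
and they satisfy
\[
c_{S_i}-c_{S_{p(i)}}=\delta_i+\sum_{1\le j<i}\delta_j\big(1_{A_j}(S_i)-1_{A_j}(S_{p(i)})\big).
\]
If the $j$th bracket is nonzero, every path from $S_i$ to $S_{p(i)}$ enters or leaves $A_j$. Then $\beta_i\le\beta_j$ by (b). Since also $\alpha_i\le\alpha_j$, we have $w_i\le w_j$. Therefore
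\[
\sqrt{w_i}\,|\delta_i|\le\sqrt{w_i}\,|c_{S_i}-c_{S_{p(i)}}|+\sum_{1\le j<i}\sqrt{w_j}\,|\delta_j| .
\]
The number of nodes is bounded, so induction on $i$ yields
\begin{equation}\label{delta}
\sum_{i\ge1}w_i\delta_i^2\lesssim\sum_{\{S,S'\}\subset G_e}w_{SS'}(c_S-c_{S'})^2 .
\end{equation}

\emph{Step 2: an exponent for each $A_i$.}
Let $\ell:=\sqrt{\alpha_i/\beta_i}\in[1,\sqrt\eta]$ and $\ell^*:=\min\{\ell,L\}\in[1,L_\eta]$, so that $w_i=\beta_i\ell^*$. Choose $j\in\{1,\dots,n\}$ with $\kappa_n^{2j-2}\le\ell^*\le\kappa_n^{2j}$, taking $j=n$ if $\ell>L$. Put $\gamma^{(i)}:=\gamma_j$. If $\gamma^{(i)}>0$, then $\ell=\ell^*$. If $\gamma^{(i)}=0$, then $j=n$ and $L=\kappa_n^{2n-1}$. Hence
\begin{equation}\label{cost}
\frac{\beta_i}{\gamma^{(i)}}+\alpha_i\gamma^{(i)}\le2\kappa_nw_i\ \text{ if }\gamma^{(i)}>0,
\qquad \beta_iL\le\kappa_nw_i\ \text{ if }\gamma^{(i)}=0 .
\end{equation}

\emph{Step 3: a function for each $A_i$.}
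For each face $F\supset e$ let $S_F$ be an endpoint of $F$ in $G_e$ with the larger value of $\alpha$. Define
\[
\zeta_{e,i}:=\chi_es_e^{\gamma^{(i)}}\sum_{F\supset e}1_{A_i}(S_F)\,\Theta_{e,F}.
\]
A boundary face has $S_F=S_0\notin A_i$, so $Q\zeta_{e,i}\in Z_n$. We claim that
\begin{equation}\label{claim}
\alpha_T\,\mathcal E_T\big(\zeta_{e,i}-1_{A_i}(T)\chi_e\big)\lesssim\kappa_nh_e^{d-2}w_i\qquad\forall T\supset e .
\end{equation}
If $\alpha_T\le\beta_i$, this follows from Lemma \ref{l3}(i) and \eqref{cost}. Suppose that $\alpha_T>\beta_i$, and let $F$ join $T$ to $S$. Either $1_{A_i}(S)=1_{A_i}(T)$, or (b) gives $\alpha_S\le\beta_i<\alpha_T$ and $S_F=T$. In both cases $1_{A_i}(S_F)=1_{A_i}(T)$. So Lemma \ref{l3}(ii) applies with $\theta=1_{A_i}(T)$, and \eqref{claim} follows from (a) and \eqref{cost}.

\emph{Step 4: assembly.} Restoring the index $e$, set
\[
u:=\sum_e\Big(c_{S^e_0}\chi_e+\sum_{i\ge1}\delta^e_i\zeta_{e,i}\Big),\qquad
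\cJ c:=Qu+\sum_T(c_T-\bar u_T)Qb_T .
\]
Since $c_{S_0^e}=0$ unless $e$ is interior, $\cJ c$ lies in $Z_n$. It is linear in $c$ and has element means $c$. By \eqref{expand} and $\sum_e\chi_e=1$,
\[
u-c_T=\sum_{e\subset T}\sum_{i\ge1}\delta_i^e\big(\zeta_{e,i}-1_{A^e_i}(T)\chi_e\big)\quad\text{on }T.
\]
By \eqref{commute}, constants have zero weak gradient and $|Qb_T|_T^2\lesssim h_T^{d-2}$. Thus $|\cJ c|_T^2\lesssim\mathcal E_T(u-c_T)$. We multiply by $\alpha_T$, sum over $T$, and apply \eqref{claim} and \eqref{delta}.
\end{proof}

\begin{rem}\label{r3}
Let $n_*:=\lceil(1+\log L_\eta)/2\rceil$. Then $\kappa_{n_*}\le3$, and the two theorems give
\[
\min\{\norm{\bm v}_a^2:\bm v\in X_h,\ \bar v=c\}\sim g(c)\qquad\forall c\in\mathbb R^N .
\]
\end{rem}

\section{Two-level algorithm}\label{s4}
\subsection{Algorithm definition}
Fix any inner product on $X_h$, and denote adjoints with respect to it by the superscript $t$. Then \eqref{scheme} takes the form $\cA\bm u_h=\bm b_h$. Given a coarse space $Z\subset X_h$, let $I_h:Z\to X_h$ be the inclusion and put $\we\cA:=I_h^t\cA I_h$. Let $\cR:X_h\to X_h$ be a linear smoother and $\we\cR:Z\to Z$ a linear coarse solver. The cycle below is the one in \cite{LX}.

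\begin{algorithm}\label{alg}
For $\bm b\in X_h$, compute $\cB\bm b:=\bm v^4$ from
\begin{enumerate}
\item $\bm v^1:=\cR\bm b$,
\item $\bm v^2:=\bm v^1+I_h\we\cR I_h^t(\bm b-\cA\bm v^1)$,
\item $\bm v^3:=\bm v^2+I_h\we\cR^{\,t}I_h^t(\bm b-\cA\bm v^2)$,
\item $\bm v^4:=\bm v^3+\cR^t(\bm b-\cA\bm v^3)$.
\end{enumerate}
The two-level iteration is $\bm u^j:=\bm u^{j-1}+\cB(\bm b_h-\cA\bm u^{j-1})$.
\end{algorithm}

For each vertex $z$, let $X_z\subset X_h$ consist of the pairs $(v,\mu)$ such that $v$ vanishes on the elements, and $\mu$ on the faces, that do not contain $z$. We write $\cP_z$ and $\cP_0$ for the $a_h$-orthogonal projections onto $X_z$ and $Z$. A \emph{Gauss-Seidel sweep} has the error operator $\prod_z(I-\cP_z)$, with the vertices in any order.

\subsection{Convergence analysis}
Set
\[
\rho:=\norm{I-\we\cR\we\cA}_a^2,
\]
where the operator norm is taken on $Z$. This is the rate of the symmetrized coarse solver that appears in \eqref{old}.

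\begin{lem}\label{l4}
The operator $\mathcal M:=I-\cB\cA$ is symmetric and positive semidefinite with respect to $a_h$. For $\bm v\in X_h$ and $\bm u:=(I-\cR\cA)\bm v$,
\begin{equation}\label{two}
\norm{\bm u}_a^2-\norm{\cP_0\bm u}_a^2\le a_h(\mathcal M\bm v,\bm v)\le\norm{\bm u}_a^2-(1-\rho)\norm{\cP_0\bm u}_a^2 .
\end{equation}
\end{lem}
\begin{proof}
The error operators of steps 3 and 4 are the $a_h$-adjoints of those of steps 2 and 1. Since $I_h^t\cA=\we\cA\cP_0$, the error operator of step 2 is $(I-\cP_0)+(I-\we\cR\we\cA)\cP_0$. Hence
\[
a_h(\mathcal M\bm v,\bm v)=\norm{(I-\cP_0)\bm u}_a^2+\norm{(I-\we\cR\we\cA)\cP_0\bm u}_a^2 ,
\]
which gives both inequalities.
\end{proof}

The next assumption takes the place of the smoother condition in \cite{LX}, which involves $\lambda_{\max}(\cA)$.

\begin{assumption}\label{a2}
We have $\rho<1$, and there is $C_R>0$ such that, for all $\bm v\in X_h$ and $\bm u:=(I-\cR\cA)\bm v$,
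\begin{equation}\label{smooth}
\sum_z\norm{\cP_z\bm u}_a^2\le C_R\big(\norm{\bm v}_a^2-\norm{\bm u}_a^2\big).
\end{equation}
\end{assumption}

\begin{lem}\label{l5}
One or more Gauss-Seidel sweeps satisfy \eqref{smooth} with $C_R=(d+1)^2$.
\end{lem}
\begin{proof}
Sweeps do not increase the energy, so it suffices to consider the last one. Number the vertices in the order of that sweep, and let $\bm w_j\in X_{z_j}$ be the successive corrections. Then
\[
\bm u=\bm v-\sum_j\bm w_j,\qquad
\norm{\bm v}_a^2-\norm{\bm u}_a^2=\sum_j\norm{\bm w_j}_a^2,\qquad
\cP_{z_j}\bm u=-\cP_{z_j}\sum_{i>j}\bm w_i .
\]
So $\norm{\cP_{z_j}\bm u}_a^2$ is at most the energy of $\sum_{i>j}\bm w_i$ on the elements containing $z_j$. On each element at most $d+1$ corrections are nonzero, and each element is counted for $d+1$ vertices.
\end{proof}

\begin{lem}\label{l6}
Suppose that $Z$ contains the range of the map $\cJ$ of Theorem \ref{t2}. Then every $\bm v\in X_h$ can be written as $\bm v_0+\sum_z\bm v_z$, with $\bm v_0\in Z$, $\bm v_z\in X_z$ and
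\[
\norm{\bm v_0}_a^2+\sum_z\norm{\bm v_z}_a^2\le C_0\norm{\bm v}_a^2,\qquad C_0\lesssim\kappa_n .
\]
\end{lem}
\begin{proof}
Take $\bm v_0:=\cJ\bar v$. Theorems \ref{t1} and \ref{t2} give $\norm{\bm v_0}_a^2\lesssim\kappa_n\norm{\bm v}_a^2$. The remainder $\bm w:=\bm v-\bm v_0$ has zero element means. The functions $\bm v_z:=Q(\phi_z\bm w)\in X_z$ add up to $\bm w$. By \eqref{prod} and \eqref{poin} we have $|\bm v_z|_T\lesssim|\bm w|_T$ on each element containing $z$. Multiplying the square by $\alpha_T$ and summing, we obtain $\sum_z\norm{\bm v_z}_a^2\lesssim\norm{\bm w}_a^2\lesssim\kappa_n\norm{\bm v}_a^2$.
\end{proof}

We arrive at the main result.

\begin{thm}\label{main}
Consider the WG method of Type 1 or 2 on a shape-regular simplicial mesh, under Assumptions \ref{a1} and \ref{a2}. Let $n\ge1$, and let $Z$ be $Z_n$ or any other subspace of $X_h$ containing the range of the corresponding map $\cJ$. Then
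\[
\norm{I-\cB\cA}_a\le1-\frac1K,\qquad
K\lesssim L_\eta^{1/(2n-1)}\Big(1+C_R+\frac1{1-\rho}\Big).
\]
The hidden constant depends only on $d$, $\Lambda$ and the shape regularity.
\end{thm}
\begin{proof}
Let $\bm v\in X_h$, $\bm u:=(I-\cR\cA)\bm v$ and $\Delta:=\norm{\bm v}_a^2-\norm{\bm u}_a^2\ge0$. Decompose $\bm u$ by Lemma \ref{l6}. Then
\[
\norm{\bm u}_a^2=a_h(\cP_0\bm u,\bm u_0)+\sum_za_h(\cP_z\bm u,\bm u_z),
\]
so the Cauchy-Schwarz inequality and \eqref{smooth} give
\[
\norm{\bm u}_a^2\le C_0\Big(\norm{\cP_0\bm u}_a^2+\sum_z\norm{\cP_z\bm u}_a^2\Big)\le C_0\norm{\cP_0\bm u}_a^2+C_0C_R\Delta .
\]
With $K:=\max\{1+C_0C_R,\ C_0/(1-\rho)\}$ and \eqref{two}, it follows that
\[
\norm{\bm v}_a^2=\Delta+\norm{\bm u}_a^2\le K\big(\Delta+(1-\rho)\norm{\cP_0\bm u}_a^2\big)
\le K\big(\norm{\bm v}_a^2-a_h(\mathcal M\bm v,\bm v)\big).
\]
Since $\mathcal M$ is symmetric and positive semidefinite, $\norm{\mathcal M}_a\le1-1/K$.
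\end{proof}

\begin{cor}\label{uniform}
Let Assumption \ref{a1} hold with $\eta=\infty$, and take $n=n_*$. Use one or more Gauss-Seidel sweeps and a coarse solver with $\rho<1$. Then $K\lesssim1/(1-\rho)$ for each of the following coarse spaces:
\begin{itemize}
\item[(i)] $Z=Z_{n_*}$, which is independent of $\bm a$ and has dimension $\lesssim N(1+\log L)$;
\item[(ii)] $Z=\cJ(\mathbb R^N)$, which depends on $\bm a$ and has dimension $N$.
\end{itemize}
In case (ii) the coarse form satisfies $\norm{\cJ c}_a^2\sim g(c)$.
\end{cor}
\begin{proof}
Combine Theorem \ref{main}, Lemma \ref{l5} and $\kappa_{n_*}\le3$. The last statement follows from Theorems \ref{t1} and \ref{t2}.
\end{proof}

\begin{rem}
The form $g$ is a grounded graph Laplacian with $N$ unknowns, $O(N)$ edges and the explicit weights \eqref{g}. In case (ii), any uniform symmetric preconditioner for this Laplacian gives, after scaling, a coarse solver with $\rho$ bounded away from one.
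\end{rem}

\section{A lower bound for coefficient-independent coarse spaces}\label{s5}
A lower bound has to limit the power of the smoother, since $\cR=\cA^{-1}$ needs no coarse space.

\begin{assumption}\label{a3}
We have $\norm{I-\cR\cA}_a\le1$, and for some $C_S\ge1$,
\[
a_h(\cR\cA\bm v,\bm v)\le C_S\sum_z\norm{\cP_z\bm v}_a^2\qquad\forall\bm v\in X_h .
\]
\end{assumption}

\begin{rem}
This holds for $m$ Gauss-Seidel sweeps with $C_S=2m$. Indeed, $\bm w:=\cR\cA\bm v$ is the sum of corrections $\bm w_j\in X_{z_j}$, in which each vertex occurs $m$ times. They satisfy $\sum_j\norm{\bm w_j}_a^2=\norm{\bm v}_a^2-\norm{\bm v-\bm w}_a^2\le2a_h(\bm w,\bm v)$. Hence
\[
a_h(\bm w,\bm v)^2=\Big(\sum_ja_h(\bm w_j,\cP_{z_j}\bm v)\Big)^2\le2a_h(\bm w,\bm v)\;m\sum_z\norm{\cP_z\bm v}_a^2 .
\]
\end{rem}

We call $(T,T')$ a \emph{corner pair} if $T\cap T'$ is a ridge and neither element has a boundary face. Let $N_*$ be the largest number of corner pairs whose unions $T\cup T'$ are pairwise disjoint.

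\begin{thm}\label{lower}
Let $N_*\ge1$, let $Z$ be any subspace of $X_h$, and let $K,C_S\ge1$. Suppose that, for every elementwise constant scalar coefficient of contrast at most $\eta$, there are a smoother satisfying Assumption \ref{a3} and a coarse solver on $Z$ such that $\norm{I-\cB\cA}_a\le1-1/K$. Then
\[
C_SK\gtrsim L_\eta^{N_*/(2\dim Z+N_*)} .
\]
\end{thm}
\begin{proof}
\emph{Step 1: convergence implies a stable decomposition.}
Let $\bm v\in X_h$ and $\bm w:=\cR\cA\bm v$. Assumption \ref{a3} gives $\norm{\bm w}_a^2\le2a_h(\bm w,\bm v)$. By \eqref{two},
\begin{align*}
K^{-1}\norm{\bm v}_a^2&\le\norm{\bm v}_a^2-\norm{\bm v-\bm w}_a^2+\norm{\cP_0(\bm v-\bm w)}_a^2\\
&\le4a_h(\bm w,\bm v)+2\norm{\cP_0\bm v}_a^2\le4C_S\,a_h(\mathcal S\bm v,\bm v),
\end{align*}
where $\mathcal S:=\cP_0+\sum_z\cP_z$. The functions $\bm v_0:=\cP_0\mathcal S^{-1}\bm v$ and $\bm v_z:=\cP_z\mathcal S^{-1}\bm v$ add up to $\bm v$, and
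\begin{equation}\label{stable}
\norm{\bm v_0}_a^2+\sum_z\norm{\bm v_z}_a^2=a_h(\mathcal S^{-1}\bm v,\bm v)\le4C_SK\norm{\bm v}_a^2 .
\end{equation}

\emph{Step 2: a family of coefficients.}
Take disjoint corner pairs $(T_i,T_i')$, $1\le i\le N_*$, with ridges $e_i$. For $t\in[1/L_\eta,1]$ let the coefficient be $1$ on these $2N_*$ elements and $t^2$ elsewhere. Its contrast is at most $\eta$. Define $\Gamma:X_h\to\mathbb R^{N_*}$ by
\[
(\Gamma\bm v)_i:=h_{e_i}^{d/2-1}\big(\bar v_{T_i}-\bar v_{T_i'}\big).
\]
Every face neighbour of $T_i$ has coefficient $t^2$. Hence all weights $w^e_{T_iS}$ are at most $t$, and $w^{e_i}_{T_iT_i'}=\min\{t,Lt^2\}=t$. There is thus a constant $1\le C_1\lesssim1$ with the following properties.
\begin{itemize}
\item[(A)] $t|\Gamma\bm v|^2\le C_1\norm{\bm v}_a^2$ for all $\bm v\in X_h$.
\item[(B)] Each $y\in\mathbb R^{N_*}$ equals $\Gamma\bm v$ for some $\bm v\in X_h$ with $\norm{\bm v}_a^2\le C_1t|y|^2$.
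\item[(C)] $|\Gamma\sum_z\bm v_z|^2\le C_1\sum_z\norm{\bm v_z}_a^2$ for all $\bm v_z\in X_z$.
\end{itemize}
Here (A) follows from Theorem \ref{t1}. For (B), apply Remark \ref{r3} to the vector with $c_{T_i}=h_{e_i}^{1-d/2}y_i$ and all other entries zero. Property (C) follows from \eqref{fried} on $T_i$ and $T_i'$.

\emph{Step 3: consequences for $Z$.}
Put $\vartheta:=16C_1^2C_SK$. If $\vartheta\ge L_\eta$ there is nothing to prove. Otherwise let $t\in J:=[1/L_\eta,1/\vartheta]$ and $y\ne0$. Decomposing the function in (B) as in \eqref{stable} and using (C), we find $\bm v_0\in Z$ with
\[
\norm{\bm v_0}_a^2\le\tfrac14\vartheta t|y|^2,\qquad|y-\Gamma\bm v_0|\le\tfrac12|y| .
\]
In particular $(y\cdot\Gamma\bm v_0)^2/\norm{\bm v_0}_a^2\ge|y|^2/(\vartheta t)$.

On $Z$ the energy is $p+t^2q$, where $p$ and $q$ are positive semidefinite quadratic forms that do not depend on $t$, and $p+q$ is definite. Choose a basis $\{\bm z_j\}$ of $Z$ that is orthogonal for both. Put $p_j:=p(\bm z_j)$, $q_j:=q(\bm z_j)$ and $y_j:=\Gamma\bm z_j$. Then
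\begin{equation}\label{frame}
\sum_j\frac{(y\cdot y_j)^2}{p_j/t+q_jt}=t\sup_{0\ne\bm z\in Z}\frac{(y\cdot\Gamma\bm z)^2}{\norm{\bm z}_a^2}\ge\frac{|y|^2}{\vartheta}
\qquad\forall y\in\mathbb R^{N_*},\ t\in J .
\end{equation}

\emph{Step 4: counting scales.}
Let $f_j(t):=|y_j|^2/(p_j/t+q_jt)$. For a given $t\in J$, suppose that exactly $l$ indices have $\vartheta f_j(t)>1$. The orthogonal complement of the corresponding vectors $y_j$ has dimension at least $N_*-l$. Summing \eqref{frame} over an orthonormal basis of it shows that the remaining $\vartheta f_j(t)$ add up to at least $N_*-l$. Therefore
\begin{equation}\label{count}
\sum_j\min\{1,\vartheta f_j(t)\}\ge N_*\qquad\forall t\in J .
\end{equation}

By (A) we have $f_j\le C_1$ on $J$. The function $|y_j|^2/\max\{p_j/t,q_jt\}$ lies between $f_j$ and $2f_j$. If $y_j\neq0$, its logarithm is a concave function of $\log t$ with slopes $\pm1$. If $t_j$ maximizes it on $J$, it follows that
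\[
f_j(t)\le2C_1\exp(-|\log(t/t_j)|)\qquad\forall t\in J .
\]
For $B\ge1$ one has $\int_{\mathbb R}\min\{1,B\exp(-|x|)\}\,dx=2(1+\log B)$. Integrating \eqref{count} over $J$ against $dt/t$ thus gives
\[
N_*\log(L_\eta/\vartheta)\le2\dim Z\,\log(6C_1\vartheta).
\]
Hence $L_\eta^{N_*}\le(6C_1\vartheta)^{2\dim Z+N_*}$, which is the assertion.
\end{proof}

\begin{rem}
Consider the standard simplicial subdivision of a Cartesian grid on a cube, with at least four cells in each direction. Every block of $2^d$ cells away from the boundary contains a corner pair, so $N_*\ge c_0N$ with $c_0=c_0(d)>0$. For $m$ sweeps and $\dim Z\le nN$, Theorem \ref{lower} gives
\[
mK\gtrsim L_\eta^{c_0/(2n+c_0)} .
\]
The exponent in Theorem \ref{main} is therefore optimal up to a constant factor, which we do not determine. If $m$ and $K$ are fixed, then $\dim Z\ge c(d,m,K)\,N\log L_\eta$ for large $L_\eta$. So the dimension in Corollary \ref{uniform}(i) is of optimal order, and the dependence on $\bm a$ in Corollary \ref{uniform}(ii) cannot be removed.
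\end{rem}

\appendix
\section{Appendix: Proof of Lemma \ref{l1}}\label{A}
In all three appendices we translate and dilate $T$ so that $0\in T$ and $h_T=1$. Let $\bm x_i$ be its vertices and $\lambda_i$ its barycentric coordinates. Let $F_i$ be the face $\lambda_i=0$, with outer normal $\bm n_i$ and corresponding height $H_i\sim1$. We write $P_j^\perp$ for the $L^2(T)$-orthogonal complement of $P_{j-1}$ in $P_j$.

We use two known facts about $P_j^\perp$; see \cite{WH} for the first and \cite{BS} for the second. Their short proofs are included. For $p\in P_j$ we have $(\bm x-\bm x_i)\cdot\nabla p-jp\in P_{j-1}$. The divergence theorem applied to $(\bm x-\bm x_i)p^2$ therefore gives
\begin{equation}\label{trace}
H_i\norm p_{F_i}^2=(2j+d)\norm p_T^2\qquad\forall p\in P_j^\perp .
\end{equation}
Next, define the matrix field
\[
\bm D:=\sum_i\lambda_i(\bm x_i-\bm x)(\bm x_i-\bm x)^{\mathsf T}=\sum_i\lambda_i\bm x_i\bm x_i^{\mathsf T}-\bm x\bm x^{\mathsf T}.
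\]
The first expression shows that $0\le\bm D\le I$ in $T$ and $\bm D\bm n=0$ on $\partial T$. The second shows that
\begin{equation}\label{top}
\bm D\nabla p+j\bm xp\in[P_j]^d\qquad\forall p\in P_j .
\end{equation}
So $-\dv(\bm D\nabla\,\cdot)$ is symmetric, preserves each $P_j$, and acts on $P_j$ as multiplication by $j(j+d)$ modulo $P_{j-1}$. Consequently
\begin{equation}\label{eig}
-\dv(\bm D\nabla p)=j(j+d)p,\qquad\norm{\bm D\nabla p}_T^2\le j(j+d)\norm p_T^2\qquad\forall p\in P_j^\perp .
\end{equation}

The next estimate has the same scaling in $k$ as the trace estimate for the $L^2$ projection in \cite{Che}.

\begin{lem}\label{jump}
For $\bm v=(v,\mu)\in X(T)$ one has $\sqrt{k+1}\,\norm{\mu-v}_{\partial T}\lesssim|\bm v|_T$.
\end{lem}
\begin{proof}
Put $\xi:=\mu-v|_{\partial T}$ and $\varepsilon:=(k+1)^{-1/2}\norm\xi_{\partial T}$. The normal traces and the moments against $[P_{k-1}]^d$ are degrees of freedom for $RT_k$ \cite{BBF}. So there is $\bm q\in RT_k$ with $\bm q\cdot\bm n=\xi$ and $\bm q\perp[P_{k-1}]^d$.

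Choose $p\in P_k^\perp$ with $\bm q-\bm xp\in[P_k]^d$. Then
\[
(k+d)\norm p_T^2=(\dv\bm q,p)_T=\langle\xi,p\rangle_{\partial T},
\]
and \eqref{trace} gives $\norm p_T\lesssim\varepsilon$. Write $\bm q=\bm q_k+\bm q_{k+1}$ with $\bm q_j\in[P_j^\perp]^d$. The field $\bm q_{k+1}$ is an orthogonal projection of $\bm xp$, so $\norm{\bm q_{k+1}}_T\lesssim\varepsilon$. By \eqref{trace}, $\norm{\bm q_{k+1}}_{\partial T}\lesssim\norm\xi_{\partial T}$. The polynomial $\bm q_k\cdot\bm n_i\in P_k^\perp$ equals $\xi-\bm q_{k+1}\cdot\bm n_i$ on $F_i$. Using \eqref{trace} once more, we get $\norm{\bm q_k\cdot\bm n_i}_T\lesssim\varepsilon$ for every $i$. By shape regularity, $\norm{\bm q}_T\lesssim\varepsilon$.

For Type 2 we replace $\bm q$ by $\bm q+k^{-1}\bm D\nabla p$. This field has the same normal trace and lies in $[P_k]^d$ by \eqref{top}. By \eqref{eig} it has norm $\lesssim\varepsilon$ and is orthogonal to $\nabla P_{k-1}$.

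For either type we now have $\bm q\in\bm W(T)$ and $(\nabla v,\bm q)_T=0$. Integration by parts in \eqref{wg} gives $\norm\xi_{\partial T}^2=(\nabla_w\bm v,\bm q)_T\lesssim\varepsilon|\bm v|_T$.
\end{proof}

\begin{proof}[Proof of \eqref{poin}]
By \eqref{eig} there is $p\in P_r$ with $-\dv(\bm D\nabla p)=v-\bar v_T$ and $\norm p_T\le\norm{v-\bar v_T}_T$. The field $\bm q:=\bm D\nabla p\in RT_r$ has zero normal trace, and
\[
\norm{\bm q}_T^2\le(\bm D\nabla p,\nabla p)_T=(v-\bar v_T,p)_T\le\norm{v-\bar v_T}_T^2 .
\]
The estimate follows from $\norm{v-\bar v_T}_T^2=(\nabla_w\bm v,\bm q)_T$.
\end{proof}

\begin{proof}[Proof of \eqref{prod}]
Let $\bm q\in\bm W(T)$. Split $\phi_z\bm q=\bm p+\bm p_{k+1}+\bm p_{k+2}$ orthogonally, with $\bm p\in[P_k]^d\subset\bm W(T)$ and $\bm p_j\in[P_j^\perp]^d$. Since $\nabla v$ is orthogonal to the last two terms,
\begin{align*}
(\nabla_w(\phi_z\bm v),\bm q)_T
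&=(v\nabla\phi_z,\bm q)_T+(\nabla v,\phi_z\bm q)_T+\langle\mu-v,\phi_z\bm q\cdot\bm n\rangle_{\partial T}\\
&=(v\nabla\phi_z,\bm q)_T+(\nabla_w\bm v,\bm p)_T+\langle\mu-v,(\bm p_{k+1}+\bm p_{k+2})\cdot\bm n\rangle_{\partial T}.
\end{align*}
By \eqref{trace}, $\norm{\bm p_j}_{\partial T}\lesssim\sqrt{k+1}\,\norm{\bm q}_T$ for $j=k+1,k+2$. Lemma \ref{jump} then bounds the right side by $C(\norm v_T+|\bm v|_T)\norm{\bm q}_T$. It remains to recall that $\nabla_wQ=\nabla_w$.
\end{proof}

\begin{proof}[Proof of \eqref{fried}]
The field $\bm x-z\in RT_0$ is tangent to the faces containing $z$. Hence $(\nabla_w\bm v,\bm x-z)_T=-d|T|\bar v_T$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{l2}}\label{B}
Let $\bm x_1,\bm x_2$ be the vertices outside $e$. Write $s:=s_e=\lambda_1+\lambda_2$, $\tau:=1-s$ and $\omega:=d(d-1)|T|\sim1$. For a function $\varphi\ge0$ of one variable and $i=1,2$,
\begin{equation}\label{int}
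\begin{split}
\int_T\varphi(s)&=\omega\int_0^1\varphi(t)\,t(1-t)^{d-2}\,dt,\\
H_i\int_{F_i}\varphi(s)&=\omega\int_0^1\varphi(t)(1-t)^{d-2}\,dt .
\end{split}
\end{equation}
Together with $s\psi_\nu\le1$, this gives
\begin{equation}\label{mom}
\int_T\tau^j=\frac{\omega}{(j+d-1)(j+d)},\qquad
H_i\int_{F_i}\tau^j=\frac\omega{j+d-1},\qquad
\norm{\psi_\nu}_T^2\le\omega\ell_\nu .
\end{equation}

\begin{proof}[Proof of \eqref{ang}]
The field $\bm q:=\psi_\nu\,(\bm x_2-\bm x_1)\in[P_r]^d$ is divergence free. Its normal trace is $H_1\psi_\nu$ on $F_1$, $-H_2\psi_\nu$ on $F_2$, and zero elsewhere. Thus
\[
(\nabla_w\bm v,\bm q)_T=\big(m^\nu_{e,F_1}(\mu)-m^\nu_{e,F_2}(\mu)\big)\sum_{j<\nu}\frac\omega{j+d-1}.
\]
The sum is $\sim\ell_\nu$, and $\norm{\bm q}_T^2\lesssim\ell_\nu$ by \eqref{mom}.
\end{proof}

\begin{proof}[Proof of \eqref{rad}]
For $0\le j<\nu$ put
\[
v_j:=\frac{\int_T\tau^jv}{\int_T\tau^j},\qquad\mu_j:=\frac{\int_{F_i}\tau^j\mu}{\int_{F_i}\tau^j}.
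\]
Then $v_0=\bar v_T$, and $m^\nu_{e,F_i}(\mu)$ is a convex combination of the $\mu_j$. It is enough to bound $\mu_j-v_j$ and $v_j-v_0$.

The field $\bm q:=\tau^j(\bm x-\bm x_i)\in RT_r$ has divergence $(j+d)\tau^j$. Its normal trace is $H_i\tau^j$ on $F_i$ and zero elsewhere. By \eqref{mom},
\[
(\nabla_w\bm v,\bm q)_T=\frac{\omega}{j+d-1}(\mu_j-v_j),\qquad\norm{\bm q}_T\lesssim\frac1{j+1}.
\]
Hence $|\mu_j-v_j|\lesssim|\bm v|_T$.

The field $\bm y:=\lambda_1(\bm x-\bm x_1)+\lambda_2(\bm x-\bm x_2)$ has zero normal trace. It satisfies $|\bm y|\le s$, $\bm y\cdot\nabla\tau=s\tau$ and $\dv\bm y=d-1-(d+1)\tau$. For $0\le l<j$ we have $\tau^l\bm y\in RT_r$ and
\[
\dv(\tau^l\bm y)=(l+d-1)\tau^l-(l+d+1)\tau^{l+1}.
\]
By \eqref{mom}, $(\nabla_w\bm v,\tau^l\bm y)_T=\omega(v_{l+1}-v_l)/(l+d)$. The field $\bm q:=\sum_{l<j}(l+d)\tau^l\bm y$ therefore satisfies
\[
(\nabla_w\bm v,\bm q)_T=\omega(v_j-v_0),\qquad
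|\bm q|\le d(1-\tau)\sum_{l<j}(l+1)\tau^l\le d\,\psi_\nu .
\]
So $|v_j-v_0|\lesssim\sqrt{\ell_\nu}\,|\bm v|_T$, which completes the proof.
\end{proof}

\section{Appendix: Proof of Lemma \ref{l3}}\label{C}
We keep the notation of Appendix \ref{B}. At an interior point of $T$, order the barycentric coordinates as $\lambda_{(1)}\ge\dots\ge\lambda_{(d+1)}$. The denominator of $\chi_e$ is at least $\lambda_{(1)}\cdots\lambda_{(d-1)}$. The gradients of its numerator and denominator are $\lesssim\lambda_{(1)}\cdots\lambda_{(d-2)}$. Hence
\[
|\nabla\chi_e|\lesssim\frac1{\lambda_{(d-1)}}\lesssim\sum_{i<j<l}\frac1{\lambda_i+\lambda_j+\lambda_l}.
\]
Each term on the right is singular at most on a subsimplex of codimension three, like the inverse distance to it. It follows that
\begin{equation}\label{chi}
\norm{\nabla\chi_e}_{L^{5/2}(T)}\lesssim1 .
\end{equation}
On $T$ we have $\Theta_{e,F_1}=\lambda_2/s$ and $\Theta_{e,F_2}=\lambda_1/s$. Therefore
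\begin{equation}\label{gradw}
|w|\le1,\qquad|\nabla w|\lesssim|\nabla\chi_e|+s^{\gamma-1}.
\end{equation}
By \eqref{int}, $w\in W^{1,1}(T)$ for every $\gamma\in[0,1]$, so \eqref{commute} applies.

\begin{proof}[Proof of (i)]
If $\gamma>0$, then \eqref{int} gives $\norm{s^{\gamma-1}}_T^2\lesssim1/\gamma$. Thus $|Qw|_T^2\le\norm{\nabla w}_T^2\lesssim1/\gamma$.

Now let $\gamma=0$. Markov's inequality on convex bodies \cite{Wil} gives
$\norm{\nabla p}_{L^\infty(T)}\lesssim(k+1)^2\norm p_{L^\infty(T)}$ for $p\in P_{k+1}$. So $|p|$ is at least half its maximum on a subset of $T$ of measure $\gtrsim(k+1)^{-2d}$. It follows that $\norm{\bm q}_{L^\infty(T)}\lesssim(k+1)^d\norm{\bm q}_T$ for $\bm q\in\bm W(T)$. Splitting $T$ at $s=\delta:=(k+2)^{-d}$ and using \eqref{int}, we find
\[
\int_T\frac{|\bm q|}s\lesssim\delta\norm{\bm q}_{L^\infty(T)}+\sqrt{\log(1/\delta)}\,\norm{\bm q}_T\lesssim\sqrt L\,\norm{\bm q}_T .
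\]
With \eqref{commute}, \eqref{chi} and \eqref{gradw} this gives $|Qw|_T^2\lesssim L$. In both cases $\norm w_T\lesssim1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $w=\theta\chi_e(s^\gamma-1)$, which vanishes if $\theta\gamma=0$. Otherwise $1-s^\gamma\le\gamma|\log s|$ gives
\[
|w|+|\nabla w|\lesssim\gamma|\log s|\,(1+|\nabla\chi_e|)+\gamma s^{\gamma-1}.
\]
Since $\norm{\log s}_{L^{10}(T)}\lesssim1$, H\"older's inequality and \eqref{chi} yield $\mathcal E_T(w)\lesssim\gamma^2+\gamma\lesssim\gamma$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} S. Badia and J. Manyer, Geometric multigrid solvers for hybrid high-order methods on polytopal meshes, arXiv:2603.00860, 2026.
\bibitem{BK} L. Berlyand and A. Kolpakov, Network approximation in the limit of small interparticle distance of the effective properties of a high-contrast random dispersed composite, Arch. Ration. Mech. Anal. 159 (2001).
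\bibitem{BBF} D. Boffi, F. Brezzi and M. Fortin, Mixed Finite Element Methods and Applications, Springer, 2013.
\bibitem{BS} D. Braess and C. Schwab, Approximation on simplices with respect to weighted Sobolev norms, J. Approx. Theory 103 (2000).
\bibitem{CWWY} L. Chen, J. Wang, Y. Wang and X. Ye, An auxiliary space multigrid preconditioner for the weak Galerkin method, arXiv:1410.1012, 2014.
\bibitem{Che} A. Chernov, Optimal convergence estimates for the trace of the polynomial $L^2$-projection operator on a simplex, Math. Comp. 81 (2012).
\bibitem{DSW} M. Dryja, M. Sarkis and O. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, Numer. Math. 72 (1996).
\bibitem{EGLW} Y. Efendiev, J. Galvis, R. Lazarov and J. Willems, Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms, arXiv:1105.1131, 2011.
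\bibitem{Kel} J. B. Keller, Effective conductivity of periodic composites composed of two very unequal conductors, J. Math. Phys. 28 (1987).
\bibitem{Kellogg} R. B. Kellogg, On the Poisson equation with intersecting interfaces, Applicable Anal. 4 (1974/75).
\bibitem{LX} B. Li and X. Xie, A two-level algorithm for the weak Galerkin discretization of diffusion problems, arXiv:1405.7506, 2014.
\bibitem{LX2} B. Li and X. Xie, BPX preconditioner for nonstandard finite element methods for diffusion problems, arXiv:1410.5332, 2014.
\bibitem{LXZ} B. Li, X. Xie and S. Zhang, Analysis of a two-level algorithm for HDG methods for diffusion problems, arXiv:1502.04371, 2015.
\bibitem{LZ} S. Li and W. Zheng, Owner-selected bubble transforms and coefficient-robust Schwarz preconditioners for variable-degree $hp$ finite elements, arXiv:2606.03141, 2026.
\bibitem{LZ2} S. Li and W. Zheng, $hp$-optimal DG approximation and robust Schwarz decompositions on one-irregular cubical meshes, arXiv:2606.27728, 2026.
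\bibitem{MPVY} A. Mira\c ci, J. Pape\v z, M. Vohral\'ik and I. Yotov, A-posteriori-steered $p$-robust multigrid and domain decomposition methods with optimal step-sizes for mixed finite element discretizations of elliptic problems, preprint, 2024.
\bibitem{New} D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).
\bibitem{Pav} L. F. Pavarino, Additive Schwarz methods for the $p$-version finite element method, Numer. Math. 66 (1994).
\bibitem{Sar} M. Sarkis, Nonstandard coarse spaces and Schwarz methods for elliptic problems with discontinuous coefficients using non-conforming elements, Numer. Math. 77 (1997).
\bibitem{SVZ} R. Scheichl, P. S. Vassilevski and L. T. Zikatanov, Weak approximation properties of elliptic projections with functional constraints, Multiscale Model. Simul. 9 (2011).
\bibitem{SL} J. Sch\"oberl and C. Lehrenfeld, Domain decomposition preconditioning for high order hybrid discontinuous Galerkin methods on tetrahedral meshes, IGPM Report 335, RWTH Aachen, 2012.
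\bibitem{SMPZ} J. Sch\"oberl, J. M. Melenk, C. Pechstein and S. Zaglmayr, Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements, IMA J. Numer. Anal. 28 (2008).
\bibitem{WY} J. Wang and X. Ye, A weak Galerkin finite element method for second-order elliptic problems, J. Comput. Appl. Math. 241 (2013).
\bibitem{WH} T. Warburton and J. S. Hesthaven, On the constants in $hp$-finite element trace inverse inequalities, Comput. Methods Appl. Mech. Engrg. 192 (2003).
\bibitem{Wil} D. R. Wilhelmsen, A Markov inequality in several dimensions, J. Approx. Theory 11 (1974).
\end{thebibliography}
\end{document}
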